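# Multitask Coactive Learning for Arbitrary Populations of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In multitask coactive learning, many experts spend effort correcting the solutions of one learner. We ask whether a learner that is told nothing about how the experts are related can do as well as one that knows the distribution of their preferences. We assume linear preferences in $\mathbb R^D$, noise-free corrections and observed effort. The problems and the order of the experts are adversarial.

Suppose first that all pairs of unit preference vectors have inner product at least $1-\delta>0$. For every such population and every horizon, our learner's effort per expert is at most $1/(1-\delta)$ times that of the best informed deterministic weight-vector learner, plus a term that vanishes as the number of experts grows with $D$ fixed. Deterministic learners cannot avoid a factor $1+\Omega(\delta)$.

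With no similarity assumption and at most $n$ corrections per expert, the limiting effort is $O(\log^2 n)(V^*+1)$, where $V^*$ is the horizon-free optimum over informed learners of any form. In general, exponentially many experts in $\sqrt D$ are needed to approach these limits. However, if the preferences lie in $k$ unknown subspaces of dimension $r$, then for every $q$, $n^{O(q)}$ experts suffice for effort $\tilde O(q\sqrt r\,k^{1/2q})$ per expert, in any dimension. All our upper bounds come from one Perceptron that shares updates between experts with similar correction histories.

## 1 Introduction

A coactive learner [Shivaswamy and Joachims, 2012] proposes a solution, watches an expert improve it, and tries to make future improvements unnecessary. Goetschalckx *et al.* [2015] introduced the multitask version, in which $M$ experts with different preferences use the same learner. They wanted a learner that profits from whatever the experts have in common, without being told what that is. Their **`balanced`** Perceptron adds one shared weight vector to one private vector per expert.

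That algorithm is built for one kind of commonality, closeness to a common center. Its guarantee is an effort of order $\sqrt{\delta n}$ per expert over $n$ corrections, however many experts there are. Populations can have much more structure. The users of a route planner may fall into $k$ types, or mix a few basic concerns, or vary along a curve. A planner that knew the $k$ types would need effort at most $\log_2 k$ from each new user, in any dimension and over any horizon.

This suggests the strongest form of the original goal. Call a learner *informed* if it knows the distribution of the preference vectors, but not which expert has which vector. Can one uninformed learner match the best informed learner, for every population?

Two obstacles stand in the way. Experts are interleaved, so all of them may be served before any one is understood. Also, a correction depends on the solution that was proposed, so we never see how another learner would have fared.

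Our main contribution is the **`cohort`** algorithm, which answers the question asymptotically.

- For $\delta<1$, its effort per expert approaches the optimum of informed deterministic weight-vector learners within a factor $1/(1-\delta)$ (Theorem 1). A wrapper makes this uniform in the horizon (Theorem 2). In the synthetic experiments of Goetschalckx *et al.*, where $\delta$ is about $0.001$, $0.02$ and $0.38$, the factor is about $1.001$, $1.02$ and $1.61$.
- For arbitrary populations and at most $n$ corrections per expert, it matches the horizon-free optimum of all informed learners up to multiplicative and additive $O(\log^2 n)$ terms (Theorem 3).
- For hidden types, unions of subspaces and sparse codes, it gives dimension-free guarantees after a number of experts polynomial in $n$ (Theorem 4).

Theorem 5 shows that a factor $1+\Omega(\delta)$ is necessary for deterministic learners, and that no learner converges quickly on all populations.

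The idea is to make the corrections of a random expert look like the steps of a fair random walk. Such a walk can be replayed against an informed learner, which cannot predict it either.

## 2 Related Work

For a single expert, coactive learning is closely related to the cutting-plane game of Gollapudi *et al.* [2021]. The optimal horizon-free bound $\Theta(\sqrt D)$ was obtained by Sakaue [2026a], and in deterministic polynomial time by Gupta *et al.* [2026]. Sakaue [2026b] bounds the regret by a mean width of any convex domain given in advance. These are worst-case results over a known domain. Our benchmark is the optimal learner for an unknown population.

Online multitask learners have used a given interaction matrix [Cavallanti *et al.*, 2010], adapted to the variance of the tasks [Cesa-Bianchi *et al.*, 2022], or learned a matrix of task relations [Saha *et al.*, 2011; Laforgue *et al.*, 2022]. Others compete with a small pool of hypotheses [Herbster *et al.*, 2020]. Sparse coding across tasks has been studied for i.i.d. data [Maurer *et al.*, 2013]. Each approach fixes a kind of structure beforehand. We know of no earlier coactive learner that competes with the informed optimum on every population.

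The benchmark follows the compound decision problem of Robbins [1951]. Several of our tools are also borrowed:

- Using a kernel to make a sequence pass tests is defensive forecasting [Vovk *et al.*, 2005].
- Lemma 3 is a conic form of a reduction of Cutkosky [2020].
- Theorem 3 combines the decoy samples of Steinke and Zakynthinou [2020] with the description of a target by a learner's mistakes [Ben-David *et al.*, 2009].
- Theorem 4 uses a Newton-type update [Hazan *et al.*, 2007] and potentials in the style of Foster *et al.* [2018]. Its guard monitors displacements of the kind that trigger revocation in [Gupta *et al.*, 2026]. Hazan and Ma [2016] used tensor powers for improper dictionary learning.

## 3 Problem Statement and Notation

Expert $i\in\{1,\dots,M\}$ has an unknown unit vector $u_i\in\mathbb R^D$. It values solution $y$ of problem $x$ at $u_i\cdot\phi(x,y)$, where $\|\phi\|\le R$. The experts are *$\delta$-similar* if $u_i\cdot u_j\ge1-\delta$ for all $i,j$.

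In each round an adversary selects an expert and a problem. The learner sees the expert's identifier and proposes a solution $y$. The expert may accept it for free. Otherwise it returns $y'$ at an observed cost $C\ge0$ with $u_i\cdot\Delta\ge\kappa C$, where $\Delta=\phi(x,y')-\phi(x,y)$. We set $z=\Delta/2R$ and $c=\kappa C/2R$, and call $(z,c)$ a *correction* with *effort* $c$. Thus

$$\|z\|\le1,\qquad 0\le c\le u_i\cdot z. \tag{1}$$

A *weight-vector learner* chooses $w$ before seeing the problem and proposes $\texttt{solve}(x,w)=\arg\max_y w\cdot\phi(x,y)$. Its corrections also satisfy

$$w\cdot z\le0. \tag{2}$$

Ties are broken adversarially. Hence every pair satisfying (1) and (2) can occur, on a problem whose two solutions have features $\pm Rz$.

Our learners ignore accepted rounds. We number the corrections $t=1,\dots,T$, and write $(z^{(t)},c^{(t)})$ for correction $t$ and $a(t)$ for its expert. We bound the effort per expert,

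$$\mathcal E=\frac1M\sum_{t=1}^T c^{(t)}.$$

The total cost in the original units is $2RM\mathcal E/\kappa$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

The *population* $\pi$ is the empirical distribution of $u_1,\dots,u_M$. Consider a learner $A$ serving a single expert with vector $u$, and let $f_A(u)$ be its worst-case expected total effort. Our benchmarks have the form $\inf_A\mathbb E_{u\sim\pi}f_A(u)$, so $A$ may depend on $\pi$.

- For $V_n(\pi)$, $A$ is a deterministic weight-vector learner and the expert makes at most $n$ corrections. We allow $n=\infty$.
- For $V^*(\pi)$, $A$ may be randomized, inspect the problem and propose any solution. The horizon is unlimited.

Both $V_n$ and $V^*$ are at most $V_\infty$. If $\pi$ lies in a subspace of dimension $r$, then $V_\infty(\pi)=O(\sqrt r)$ [Gupta *et al.*, 2026; Sakaue, 2026b, Theorem 2]. If $\pi$ is supported on $k$ points $v_1,\dots,v_k$, then

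$$V_\infty(\pi)\le\log_2k. \tag{3}$$

To see this, start with weights $\omega_j=1$, use $w=\sum_j\omega_jv_j$, and multiply $\omega_j$ by $1+v_j\cdot z$ after each correction. By (2) the total weight stays at most $k$. The weight of the true vector is at least $2^{\sum c}$.

The benchmarks are also lower bounds for multitask learning. Draw the experts independently from a finitely supported $\pi_0$ and present them one after another. A deterministic weight-vector learner treats each new expert by some single-expert rule. It can therefore be forced to expected effort arbitrarily close to $V_n(\pi_0)$ per expert, even if it knows $\pi_0$. In the other direction, $\mathbb E\,V_n(\pi)\le V_n(\pi_0)$, because $V_n$ is an infimum of linear functions. The same two statements hold for $V^*$ and general learners.

## 4 Cohort Perceptron-based Learner

The algorithm has parameters $n\ge2$ and $\varepsilon\in(0,1]$. **Unless stated otherwise, each expert makes at most $n$ corrections**, so $T\le nM$. An expert whose own corrections so far are $(z_1,c_1),\dots,(z_\ell,c_\ell)$ has a state with three parts.

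**Rounded history.** Round each coordinate of $z_s$ toward zero to a multiple of $\varepsilon/\sqrt D$, giving $\bar z_s$. Round $c_s$ down to a multiple of $\varepsilon$, giving $\bar c_s$. Then $\|\bar z_s\|\le1$ and $\|\bar z_s-z_s\|\le\varepsilon$. Let $h$ be the sequence of rounded pairs. The number of such sequences of length less than $n$ is at most

$$N=(3\sqrt D/\varepsilon)^{n(D+1)}.$$

**Second-order summary.** Let $\tau=1/(64\ln n)$, and define

$$B_\ell=\Big(I+\tau\sum_{s\le\ell}z_sz_s^\top\Big)^{-1},\qquad d_\ell=B_{\ell-1}z_\ell,\qquad m_\ell=\sum_{s\le\ell}d_s.$$

Let $\psi=\frac1{\sqrt3}\big(1,\ m_\ell/n,\ (I-B_\ell)/n\big)$, with the Frobenius inner product on the last block. We have $\|d_s\|\le1$, and $I-B_\ell$ has rank at most $n$ and eigenvalues in $[0,1]$. So $\|\psi\|\le1$.

**Guard.** For $s\le\ell$, define

$$E_{s,\ell}=\prod_{s<j\le\ell}\exp\Big(\frac{z_s\cdot d_j}{8}-\frac{(z_s\cdot d_j)^2}{64}\Big),\qquad G_\ell=\sum_{s\le\ell}E_{s,\ell}.$$

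The expert is *exceptional* if $G_j>n^2$ for some $j\le\ell$. Put $g_\ell=0$ in that case, and $g_\ell=n^{-2}B_\ell\sum_{s\le\ell}E_{s,\ell}z_s$ otherwise. Then $\|g_\ell\|\le1$.

The summary and the guard are needed only for Theorem 4. On a state variable, a superscript $(t)$ denotes its value for expert $a(t)$ just before correction $t$.

---

**Algorithm 1** `cohort` $(n,\varepsilon)$

**loop**

1. Receive a problem $x$ and an expert $i$, whose state is $(h,B,\psi,g)$.
2. Summing over all past corrections $s$ of all experts, set
$$w=\sum_s\Big[\big(1+\mathbf 1\{a(s)=i\}+\mathbf 1\{h^{(s)}=h\}\big)z^{(s)}+\frac{BB^{(s)}z^{(s)}}{2-\psi\cdot\psi^{(s)}}+(g^{(s)}\cdot z^{(s)})\,g\Big].$$
3. Propose $\texttt{solve}(x,w)$.
4. If it is corrected, store the correction with the current state, and update the state of expert $i$.

**end loop**

---

The first two terms form **`balanced`**. The others relate experts through their histories. A round uses one solver call and a number of real operations polynomial in $D$, $n$ and the number of past corrections.

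The algorithm is a Perceptron in a larger space. For a given expert and state, define the linear map

$$\Phi z=\Big(z,\ \ e_i\otimes z,\ \ e_h\otimes z,\ \ \big(2^{-(p+1)/2}\psi^{\otimes p}\otimes Bz\big)_{p\ge0},\ \ g\cdot z\Big),$$

where $(e_i)$ and $(e_h)$ are orthonormal families. Let $\Theta_t=\sum_{s\le t}\Phi^{(s)}z^{(s)}$.

**Lemma 1.** $\|\Theta_T\|\le\sqrt{5T}$.

*Proof.* Each of the five blocks of $\Phi z$ has norm at most $\|z\|$. Since $\sum_p2^{-p-1}x^p=1/(2-x)$, step 2 and (2) give $\langle\Theta_{t-1},\Phi^{(t)}z^{(t)}\rangle=w\cdot z^{(t)}\le0$. Hence $\|\Theta_t\|^2\le\|\Theta_{t-1}\|^2+5$. □

Let $\bar u$ be the mean of the $u_i$. Pairing the first two blocks of $\Theta_T$ with $\bar u$ and $(u_i-\bar u)_i$ gives $M\mathcal E\le\sqrt{5T(1+(M-1)\delta)}$. So the familiar variance bound is retained up to a constant.

## 5 Average Cost Bounds

### 5.1 The Corrections of a Random Expert

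Choose an expert uniformly at random, and let $u\sim\pi$ be its vector. For $\ell\le n$, let $\sigma_\ell=(Z_\ell,b_\ell)$ be its $\ell$-th rounded correction. If there is none, let $\sigma_\ell$ be a special symbol with $Z_\ell=0$ and $b_\ell=0$. By (1),

$$\|Z_\ell\|\le1,\qquad b_\ell\ge0,\qquad u\cdot Z_\ell\ge b_\ell-\varepsilon. \tag{4}$$

Let $\mathcal F_\ell$ be generated by $\sigma_1,\dots,\sigma_\ell$. The *drift* of this walk is

$$\beta=\sum_{\ell=1}^n\mathbb E\,\big\|\mathbb E[Z_\ell\mid\mathcal F_{\ell-1}]\big\|.$$

**Lemma 2.** *Using* **`cohort`**, $\beta\le n\varepsilon+\sqrt{5nN/M}$.

*Proof.* By definition, $M\beta=\sum_h\big\|\sum_{t:h^{(t)}=h}\bar z^{(t)}\big\|$. Replacing $\bar z$ by $z$ changes this by at most $T\varepsilon$. The inner sums then become the components of the third block of $\Theta_T$. There are at most $N$ of them, so by Lemma 1 and Cauchy–Schwarz their norms add up to at most $\sqrt{5TN}$. Finally, $T\le nM$. □

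We also need to restrict a learner to a cone.

**Lemma 3.** *Let $\mathcal C$ be a closed convex cone and let $w_{\mathcal C}$ be the projection of $w$ onto it. From any $z$ with $w_{\mathcal C}\cdot z\le0$ one can construct $\hat z$ such that $w\cdot\hat z\le0$, $\|\hat z\|\le\|z\|$, and $u\cdot\hat z\ge u\cdot z$ for all $u\in\mathcal C$.*

*Proof.* The vector $\nu=w-w_{\mathcal C}$ is orthogonal to $w_{\mathcal C}$, and $u\cdot\nu\le0$ for all $u\in\mathcal C$. Take $\hat z=z-(z\cdot\nu)_+\,\nu/\|\nu\|^2$, or $\hat z=z$ if $\nu=0$. Then $\hat z\cdot\nu\le0$ and $\hat z\cdot w_{\mathcal C}=z\cdot w_{\mathcal C}\le0$. The other two claims are immediate. □

### 5.2 Similar Experts

**Theorem 1.** *Suppose the experts are $\delta$-similar with $\delta<1$, and each makes at most $n$ corrections. Using* **`cohort`**,

$$\mathcal E\le\frac{V_n(\pi)+3n\varepsilon}{1-\delta}+\sqrt{\frac{5nN}{M}}.$$

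*Proof.* Fix a deterministic weight-vector learner $A$. We use the walk of Section 5.1 to build corrections for $A$. Let $\mathcal C$ be the cone generated by $u_1,\dots,u_M$.

At step $\ell$, let $w$ be the current vector of $A$. Put $v=w_{\mathcal C}/\|w_{\mathcal C}\|$, or $v=u_1$ if $w_{\mathcal C}=0$. A unit vector of $\mathcal C$ is a nonnegative combination of the $u_j$ with coefficients summing to at least $1$. Hence $1-\delta\le u\cdot v\le1$. Define

$$s_\ell=v\cdot Z_\ell,\qquad z'=Z_\ell-s_\ell v,\qquad c'_\ell=(1-\delta)(b_\ell-s_\ell)-\varepsilon.$$

If $c'_\ell\le0$, skip the step. Otherwise $b_\ell>s_\ell$, and (4) gives

$$u\cdot z'\ge b_\ell-s_\ell\,(u\cdot v)-\varepsilon\ge c'_\ell.$$

For the last inequality, use $u\cdot v\le1$ when $s_\ell\ge0$. When $s_\ell<0$, use $u\cdot v\ge1-\delta$ and $b_\ell\ge0$.

We also have $\|z'\|\le1$ and $w_{\mathcal C}\cdot z'=0$. So Lemma 3 yields a correction $(\hat z,c'_\ell)$ satisfying (1) and (2), which we give to $A$. It follows that $\sum_\ell(c'_\ell)_+\le f_A(u)$.

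Everything shown to $A$ before step $\ell$ is a function of $\sigma_1,\dots,\sigma_{\ell-1}$. Thus $v$ is $\mathcal F_{\ell-1}$-measurable, and $\sum_\ell\mathbb E s_\ell\le\beta$. Taking expectations,

$$(1-\delta)\Big(\mathbb E\sum_\ell b_\ell-\beta\Big)-n\varepsilon\le\mathbb E f_A(u).$$

Take the infimum over $A$, and use $\mathcal E\le\mathbb E\sum_\ell b_\ell+n\varepsilon$ and Lemma 2. □

For large $M$, the choice $\varepsilon=3\sqrt D\,M^{-1/(2n(D+1))}$ gives $N=\sqrt M$. Both error terms then vanish, uniformly over populations. We next remove the bound on the number of corrections.

**Theorem 2.** *For each $D$ there are numbers $r_M\to0$ and deterministic weight-vector learners, depending only on $M$ and $D$, with the following property. For all $\delta$-similar experts with $\delta<1$, and any number of corrections,*

$$\mathcal E\le\frac{V_\infty(\pi)+r_M}{1-\delta}.$$

*Proof.* **The wrapper.** Fix $\eta\in(0,\frac12]$ and $\lambda>0$. For each expert keep the cone $\mathcal C=\{x:x\cdot z\ge0\text{ for all its past corrections }z\}$ and the polytope $K=\mathcal C\cap[-1,1]^D$. Both contain the expert's vector $u$.

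Choose $p\in K$ with $p-(K-p)/D\subseteq K$. The centroid of any compact convex set in $\mathbb R^D$ has this property [Grünbaum, 1963]. Such a point can be found by linear programming: once each defining linear form has been minimized over $K$, the condition is linear in $p$.

When **`cohort`** suggests $w$, let $v=w_{\mathcal C}/\|w_{\mathcal C}\|$, or $v=0$ if $w_{\mathcal C}=0$. Call the solver with $(1-\eta)v+\eta p\in K$. On a correction $(z,c)$, put $s=(v\cdot z)_+$. By (2), $s\le2\eta\,(p\cdot z)_-$.

If $c-s\ge\lambda$, apply Lemma 3 to $z-sv$ and pass $(\hat z,c-s)$ to **`cohort`**. This pair satisfies (1) and (2) for $w$. Otherwise pass nothing.

**Counting corrections.** For a correction of a fixed expert, let $\omega=\max_Kx\cdot z-\min_Kx\cdot z$, measured before $K$ is updated. Call the correction *$\alpha$-deep* if $((1-\alpha)v+\alpha p)\cdot z\le0$. Let $\theta=\alpha/(3D+3)$. We claim that the number of $\alpha$-deep corrections with $\omega\ge\xi$ is at most

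$$J_\alpha(\xi)=D\,\theta^{-D}\ln\big(1+\sqrt D/(\theta\xi)\big).$$

Let $x_0$ minimize $x\cdot z$ over $K$. The choice of $p$ gives $(p-x_0)\cdot z\ge\omega/(D+1)$. So the point $y=(1-\alpha)v+\alpha x_0\in K$ has $y\cdot z\le-3\theta\omega$.

Let $K^+$ be the set of points within distance $\theta\xi$ of $K$. On its subset $y+\theta(K^+-y)$ we have

$$x\cdot z\le-3\theta\omega+\theta(\omega+\theta\xi)<-\theta\xi.$$

The update removes this whole subset from $K^+$, so the volume of $K^+$ is multiplied by at most $1-\theta^D$. That volume never increases, and it stays between the volumes of balls of radii $\theta\xi$ and $\sqrt D+\theta\xi$. This proves the claim.

**Accounting.** Every correction is $\eta$-deep and has $c\le u\cdot z\le\omega$. So each expert passes at most $J_\eta(\lambda)$ corrections, and we run **`cohort`** with $n=\max(2,\lceil J_\eta(\lambda)\rceil)$.

A correction that is not passed has $c-s\le\min(\omega,\lambda)$. A correction with $s>0$ is $1$-deep, and it has $s\le2\eta\omega$ with $\omega\le2\sqrt D$. Hence each expert's effort exceeds the effort it passes by at most

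$$\int_0^\lambda J_\eta(\xi)\,d\xi+2\eta\int_0^{2\sqrt D}J_1(\xi)\,d\xi.$$

Both integrals are finite. Theorem 1 bounds the passed effort, and $V_n\le V_\infty$. Choosing first $\eta$, then $\lambda$, then $\varepsilon$ small, and finally $M$ large, makes every error term as small as we like. Letting the parameters decrease slowly enough with $M$ gives $r_M\to0$. □

### 5.3 General Case

We now drop the similarity assumption and compare with informed learners of any form.

**Theorem 3.** *Suppose each expert makes at most $n$ corrections, and let $\varepsilon\le1/n$. Using* **`cohort`**, *for every population,*

$$\mathcal E\le O(\log^2n)\,\big(V^*(\pi)+1\big)+16\sqrt{\frac{5nN}{M}},$$

*where the implied constant is absolute.*

*Proof.* Fix any learner $A$ and put $F=\mathbb E f_A(u)$. We hide each step of the walk among decoys. A good learner gives a short description of the values of $u$ on all these candidates. A short description says little about where the true steps are, so the true steps cannot be much better than the decoys.

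**Step 1: decoys.** For each $\ell$, form a list of $n$ symbols. Put $\sigma_\ell$ at an independent uniform position $j_\ell$. Fill the other positions with independent draws from the law of $\sigma_\ell$ given $\mathcal F_{\ell-1}$. Let $Y_{\ell j}$ be the vector at position $j$, and let $X_{\ell j}=u\cdot Y_{\ell j}$.

Let $\mathcal G_\ell$ be generated by the coins of $A$, the first $\ell$ lists, and $j_1,\dots,j_{\ell-1}$. Given the coins and the earlier lists and positions, the entries of list $\ell$ are i.i.d. whatever $j_\ell$ is. Therefore $j_\ell$ is uniform given $\mathcal G_\ell$.

**Step 2: a short description.** Fix a scale $\lambda\in\Lambda=\{2^i/n:i\ge0,\ 2^i\le n\}$. Go through the candidates in order, and find the first one, $Y$, with $|u\cdot Y|\ge4\lambda$, if there is one. Choose $\chi=\pm(2/3)^i$, with $0\le i=O(\log n)$, so that $e=\chi Y$ satisfies $2\lambda\le u\cdot e\le3\lambda$.

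For this candidate and every later one, ask $A$ two questions:

$$v=(Y_{\ell j}-e)/2\qquad\text{and}\qquad v=(-Y_{\ell j}-e)/2.$$

A question is the problem whose two solutions have features $\pm Rv$. The expert corrects $A$ exactly when $A$ picks the worse solution and $|u\cdot v|\ge\lambda/2$, and then reports effort $\lambda/2$. This obeys (1), so the expected number of corrections is at most $2F/\lambda$.

Put $j$ in $P_\ell$ if the final solution to its first question is $+Rv$. Put $j$ in $Q_\ell$ if the same holds for its second question. Candidates that were not asked about belong to neither set. By the choice of $e$,

$$
\begin{aligned}
\{j:X_{\ell j}\ge4\lambda\}&\subseteq P_\ell\subseteq\{j:X_{\ell j}>\lambda\},\\
\{j:X_{\ell j}\le-4\lambda\}&\subseteq Q_\ell\subseteq\{j:X_{\ell j}<-\lambda\}.
\end{aligned}\tag{5}
$$

Let $W$ record the index of $Y$ (or its absence), the number $\chi$, and the indices of the corrected questions. There are at most $2n^2$ questions, so the entropy of $W$ is

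$$H_\lambda=O(\log n)\,(1+F/\lambda).$$

Given $W$ and $\mathcal G_\ell$, we can rerun $A$ through list $\ell$ and recover $P_\ell$ and $Q_\ell$.

**Step 3: information.** Let $\mu_\ell$ be the law of $j_\ell$ given $W$ and $\mathcal G_\ell$, and let $\mathrm{KL}_\ell$ be its relative entropy from the uniform law. By Step 1 and the chain rule,

$$\sum_\ell\mathbb E\,\mathrm{KL}_\ell=\sum_\ell I(j_\ell;W\mid\mathcal G_\ell)\le H_\lambda.$$

By (4), $u\cdot Z_\ell\ge-\varepsilon\ge-\lambda$, so $j_\ell\notin Q_\ell$. Hence $\mathrm{KL}_\ell\ge-\ln(1-|Q_\ell|/n)\ge|Q_\ell|/n$. The Gibbs variational inequality for the indicator of $P_\ell$ gives $\mu_\ell(P_\ell)\le\mathrm{KL}_\ell+2|P_\ell|/n$. Therefore

$$\mathbb E\sum_\ell\frac{|Q_\ell|}n\le H_\lambda,\qquad \sum_\ell\Pr[j_\ell\in P_\ell]\le H_\lambda+2\,\mathbb E\sum_\ell\frac{|P_\ell|}n. \tag{6}$$

**Step 4: summing over scales.** Put $S=\sum_{\lambda\in\Lambda}\lambda H_\lambda=O(\log^2n)(1+F)$. For every $x\in[-1,1]$,

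$$x_+\le\frac4n+\sum_{\lambda\in\Lambda}4\lambda\,\mathbf 1\{x\ge4\lambda\},\qquad \sum_{\lambda\in\Lambda}\lambda\,\mathbf 1\{x>\lambda\}\le2x_+. \tag{7}$$

Let $S_\pm=\mathbb E\sum_\ell\frac1n\sum_j(X_{\ell j})_\pm$. The first inequalities of (6) and (7), together with (5), give $S_-\le4+4S$.

Given $\mathcal F_{\ell-1}$, a decoy is independent of $u$ and has mean $\mathbb E[Z_\ell\mid\mathcal F_{\ell-1}]$. So the decoys contribute at most $\beta$ to $S_+-S_-$. The $n$ true steps contribute at most $1$. Thus $S_+\le5+4S+\beta$.

Applying (5)–(7) to the true steps gives

$$\mathbb E\sum_\ell u\cdot Z_\ell\le4+4S+16S_+\le84+68S+16\beta.$$

By (1), $\mathcal E\le\mathbb E\sum_\ell u\cdot Z_\ell+n\varepsilon$. Lemma 2 and the infimum over $A$ complete the proof. □

The theorem also has a single-expert consequence. Draw the experts from a finitely supported $\pi_0$ and let $M\to\infty$. The remarks at the end of Section 3 give $V_n(\pi_0)=O(\log^2n)(V^*(\pi_0)+1)$. So committing to a weight vector loses only logarithmic terms, even when the support is far from convex.

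### 5.4 Structured Populations

The error terms above vanish slowly. We now show that the same algorithm needs far fewer experts when the population has a compact description.

Say that the population has a *$(k,\rho)$-dictionary* if there are positive semidefinite matrices $A_1,\dots,A_k$, each of trace at most $1$, such that every expert's vector can be written as

$$u_i=\sum_jA_j^{1/2}x_{ij}\qquad\text{with}\qquad\sum_j\|x_{ij}\|\le\rho.$$

This covers the following cases.

- If there are $k$ types $v_j$, take $A_j=v_jv_j^\top$ and $\rho=1$.
- If the vectors lie in $k$ subspaces of dimension $r$, let $rA_j$ be the projections onto them, and take $\rho=\sqrt r$.
- If the vectors are combinations of $k$ arbitrary unit atoms, let $\rho$ bound the $\ell_1$ norm of the coefficients. This is the sparse coding model.

**Theorem 4.** *Suppose each expert makes at most $n$ corrections and the population has a $(k,\rho)$-dictionary. Using* **`cohort`**, *for every integer $q\ge1$ with $M\ge(5n)^{4q+1}$,*

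$$\mathcal E\le8\rho\,(2k)^{1/(2q)}\sqrt{q^2+40\,q\ln n}+2.$$

The learner is given neither the dictionary nor $k$, $\rho$ or $q$.

*Proof.* The Sherman–Morrison formula gives

$$B_{\ell-1}-B_\ell=\frac{\tau\,d_\ell d_\ell^\top}{1+\tau z_\ell\cdot d_\ell}\succeq\frac\tau2d_\ell d_\ell^\top. \tag{8}$$

We also use the inequality $e^{x-x^2}\le1+x$, valid for $x\ge-\frac12$.

**Step 1: the summary records the effort.** For one expert, $z_j=B_{j-1}^{-1}d_j=d_j+\tau\sum_{s<j}(z_s\cdot d_j)z_s$. Summing over $j\le\ell$ gives

$$m_\ell=\sum_{s\le\ell}\big(1-\tau\,z_s\cdot(m_\ell-m_s)\big)z_s.$$

By (8), $\sum_j(z_s\cdot d_j)^2\le2/\tau$. So if $\tau z_s\cdot(m_\ell-m_s)>\frac12$, then

$$\ln E_{s,\ell}>\frac1{16\tau}-\frac1{32\tau}=2\ln n,$$

and the expert is exceptional. For any other expert, all the coefficients above are at least $\frac12$. By (1), its total effort is at most $2u_i\cdot m(i)$, where $m(i)$ is its final value of $m$.

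**Step 2: few experts are exceptional.** If an expert is not exceptional after $\ell-1$ corrections, then

$$G_\ell\le G_{\ell-1}+1+\frac18\sum_{s<\ell}E_{s,\ell-1}\,z_s\cdot d_\ell=G_{\ell-1}+1+\frac{n^2}8\,g_{\ell-1}\cdot z_\ell.$$

Sum this until the expert becomes exceptional or stops making corrections. Since $G\ge0$, and $g=0$ once the expert is exceptional,

$$\mathbf 1\{\text{exceptional}\}\le\frac1n+\frac18\sum_\ell g_{\ell-1}\cdot z_\ell.$$

Summed over all experts, the terms $g_{\ell-1}\cdot z_\ell$ give the fifth block of $\Theta_T$. By Lemma 1, at most $M/n+\sqrt T$ experts are exceptional. Each spends effort at most $n$. Together they spend at most $2M$, since $T\le nM$ and $M\ge n^3$.

**Step 3: a moment bound.** Fix $A=A_j$. To the state of an expert assign the potential

$$U=m^\top Am+\frac{10q}\tau\operatorname{tr}(AB)+16q^2.$$

Initially $U\le U_*:=16q^2+640\,q\ln n$. For one correction with $d=Bz$, put $x=m^\top Ad$ and $y=d^\top Ad\le1$. By (8), the new potential satisfies

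$$U'\le U+2x+y-5qy\le U+2x-4qy.$$

Let $\zeta=2qx/U$. Since $x^2\le Uy$ and $U\ge16q^2$, we have $\zeta^2\le4q^2y/U\le\frac14$. Hence

$$U'^q\le U^qe^{\zeta-\zeta^2}\le U^q+2q\,U^{q-1}\,m^\top ABz. \tag{9}$$

The last term is a fixed linear function of $\Phi z$. Indeed, $\|A\|_F\le1$ implies that $U$ is a linear function of $\psi^{\otimes2}$ with norm at most $9n^2U_*$. Likewise $m^\top ABz$ is a linear function of $\psi\otimes Bz$ with norm at most $\sqrt3\,n$. So the term is a linear function of the block $p=2q-1$ of $\Phi z$, with norm at most $2q\cdot2^q(9n^2U_*)^{q-1}\sqrt3\,n$.

Let $U_{ij}$ be the final potential of expert $i$ for the matrix $A_j$. Summing (9) over all corrections and applying Lemma 1 gives

$$\sum_iU_{ij}^q\le MU_*^q+(18n^2U_*)^q\sqrt T\le2MU_*^q.$$

The last step uses $T\le nM$ and $M\ge n(18n^2)^{2q}$.

**Step 4: combining.** By the definition of a dictionary,

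$$|u_i\cdot m(i)|\le\rho\max_j\|A_j^{1/2}m(i)\|\le\rho\Big(\sum_jU_{ij}^q\Big)^{1/(2q)}.$$

By Step 3 and Jensen's inequality, the average of the right side over $i$ is at most $\rho(2k)^{1/(2q)}\sqrt{U_*}$. Steps 1 and 2 finish the proof. □

For $k$ hidden types and any fixed $\eta>0$, polynomially many experts in $n$ therefore suffice for effort $O(k^\eta\sqrt{\log n})$ per expert. With $q=\lceil\ln2k\rceil$, quasi-polynomially many suffice for effort $O(\rho\log(kn))$. For subspaces of dimension $r\le n$, this is optimal up to the logarithm. Indeed, the coordinate problems used in Theorem 5(b) below force effort $\sqrt r/2$ even in one known subspace.

Theorems 3 and 4 become horizon-free when cost counts edits. Suppose every correction has $C\ge1$, so that $c\ge\gamma=\kappa/2R$. Take $n=\lceil\gamma^{-2}\rceil+1$, and give each expert a fresh private Perceptron after its $n$-th correction. If it makes $T'$ further corrections, their effort lies between $\gamma T'$ and $\sqrt{T'}$, and so is at most $1/\gamma$. The expert has already spent at least $n\gamma\ge1/\gamma$. Both bounds thus hold for every horizon at the price of a factor $2$.

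## 6 Lower Bounds

**Theorem 5.** *Let $0<\delta<1$ and $D\ge2$.*

*(a) For every deterministic weight-vector learner and every $M$, there is a $\delta$-similar instance with one correction per expert on which*

$$\mathcal E\ge\sqrt{\delta/2}\qquad\text{and}\qquad V_\infty(\pi)\le\sqrt{\delta/2}\,\sqrt{1-\delta/2}.$$

*(b) For every learner and every $M$, there is a $\delta$-similar instance with $D-1$ problems per expert on which*

$$\mathbb E\,\mathcal E\ge\sqrt{\delta(D-1)/8}\qquad\text{and}\qquad V_\infty(\pi)\le\log_2M.$$

*Proof.* (a) Take two unit vectors at angle $\theta$, where $\cos\theta=1-\delta$. For each new expert, one of the two is at distance at least $\sin(\theta/2)=\sqrt{\delta/2}$ from the ray through the learner's $w$. Assign that vector to the expert. The unit vector pointing to it from the nearest point of the ray is a correction with at least that effort.

An informed learner uses the more common vector, and switches after the first correction with positive effort. This costs at most $\sin\theta$, for at most half of the experts. So $V_\infty(\pi)\le\frac12\sin\theta=\sqrt{\delta/2}\sqrt{1-\delta/2}$.

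(b) Let the first coordinate of every $u_i$ be $\sqrt{1-\delta/2}$. Let the other coordinates be independent uniform signs times $\sqrt{\delta/(2D-2)}$. These experts are $\delta$-similar.

Give each expert the problems with features $\pm Re_j$ for $j=2,\dots,D$, and let it correct every error with effort $c=u_i\cdot z$. The learner errs on each problem with probability $\frac12$. This gives the stated effort on average over the signs, and hence for some choice of them. The bound on $V_\infty$ is (3). □

By (a) and Theorem 2, the best asymptotic ratio for deterministic weight-vector learners lies between $(1-\delta/2)^{-1/2}$ and $(1-\delta)^{-1}$. For small $\delta$ it is therefore $1+\Theta(\delta)$. By (b), a constant ratio on all $\delta$-similar populations requires $M\ge2^{\Omega(\sqrt{\delta D})}$.

## 7 Conclusions

A multitask coactive learner does not need a model of how its experts are related. Given enough similar experts, a Perceptron that shares updates according to correction histories comes within a factor $1/(1-\delta)$ of the best deterministic weight-vector learner that knows the population. Without similarity, it comes within logarithmic terms of the horizon-free optimum over all informed learners.

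The rates in Theorems 1–3 are very slow, and they are not matched by Theorem 5. Only Theorem 4 gives polynomial guarantees, and its exponents are not optimized. It remains open whether an efficient learner can reach effort polylogarithmic in $k$ and $n$ on $k$ hidden types after polynomially many experts. We also have not treated experts whose corrections can be wrong.
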